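# Causal world models can be read off decision boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Richens and Everitt (2024) proved that an agent's optimal policies under mixtures of local interventions almost always determine the causal model of its environment. We give a shorter proof. The boundary between two decisions is a piece of a hyperplane, and its normal vector has one entry for each intervention. Every conditional probability in the model is a ratio of differences of these entries. The proof has no induction over the graph, treats all variables alike, and does not require the values of the utility function to be known. The same ratio proves the approximate version of the theorem, with error at most linear in the regret.

## 1 Introduction

Why should good decisions reveal causal structure? Richens and Everitt (2024), henceforth RE, showed that they do, even for variables that the agent never observes. Their proof measures one expected utility difference at a time, for a pair of decisions that may change from one intervention to the next. It then solves for the model recursively, working backwards along directed paths. One recursion handles variables that affect the utility without passing through the decision, and a second handles the rest.

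Both recursions can be removed by measuring all interventions on a common scale, which the agent itself supplies:

> *The normal vector of a decision boundary scores every intervention at once, and each conditional probability is a ratio of differences of these scores.*

The resulting proof consists of two short lemmas and one identity. Beyond the definitions, it uses only elementary facts about polyhedra and the fact that a nonzero polynomial vanishes on a null set.

**Outline of paper.** Section 2 fixes the setting. Section 3 states the exact and approximate theorems and explains the argument. Sections 4 and 5 compare it with earlier work. Appendix A sets up the notation, Appendix B works an example, and Appendices C and D contain the proofs.

## 2 Preliminaries

The setting and both assumptions are those of RE.

### 2.1 Causal models

The environment consists of chance variables $\mathbf C=\{C_1,\dots,C_n\}$. Each has finitely many states, at least two, labelled $0,1,\dots$. A *causal Bayesian network* consists of a directed acyclic graph $G$ and tables $P(c_i\mid \mathrm{pa}_i)$, whose product is the joint distribution. We write $\mathrm{Pa}$, $\mathrm{Anc}$ and $\mathrm{Desc}$ for parents, proper ancestors and proper descendants.

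**Definition 1 (Local interventions and mixtures).** A *local intervention* $\sigma=(f_1,\dots,f_n)$ specifies a map $f_i$ from the states of each $C_i$ to themselves. It replaces the $i$th factor of the product by
$$P(c_i\mid \mathrm{pa}_i;\sigma)=\sum_{c:\,f_i(c)=c_i}P(c\mid \mathrm{pa}_i).$$
A *mixture* $\sum_\sigma q_\sigma\sigma$ applies $\sigma$ with probability $q_\sigma$.

*Example:* The hard intervention $\mathrm{do}(\mathbf S=\mathbf s)$, or $\mathrm{do}(\mathbf s)$, uses constant maps on $\mathbf S$ and identity maps elsewhere.

### 2.2 Decision tasks

A *causal influence diagram* (CID) adds a decision node $D$ with finitely many values and a childless utility node $U$. The utility is a function of its parents, scaled to lie in $[0,1]$. A *policy* $\pi(d\mid \mathrm{pa}_D)$ supplies the table for $D$. Its *regret* is the amount by which its expected utility falls short of the best achievable.

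**Assumption 1 (Unmediated task).** $\mathrm{Desc}_D\cap\mathrm{Anc}_U=\emptyset$.

**Assumption 2 (Domain dependence).** Some two distributions of $\mathbf C$ compatible with the diagram have no optimal policy in common.

### 2.3 Distributional shifts

As in RE (Section 2.3 and Appendix A.3), a shift is a mixture of local interventions and may also *mask*, that is, hide, some of the policy's inputs.

**Definition 2 (Policy oracle).** A *$\delta$-oracle* assigns to each shift $\sigma$ a policy $\pi_\sigma$ with regret at most $\delta$ in the shifted task. A $0$-oracle is called *optimal*.

The policies may be stochastic and may break ties in any way.

## 3 Decision boundaries determine causal models

Throughout, the variables, their states and the sets $\mathrm{Pa}_D$ and $\mathrm{Pa}_U$ are given. "Almost all" means that, for each graph, we exclude a Lebesgue null set of tables and utilities.

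**Theorem 1.** *For almost all CIDs satisfying Assumptions 1 and 2, any optimal oracle determines the set $\mathrm{Anc}_U$, the graph on it, and the tables and joint distribution of its chance variables. The values of $U$ need not be known.* Proof in Appendix C.

This is Theorem 1 of RE, except that they take the utility function as known.

The argument runs as follows. Expected utility is linear in the mixture weights. A boundary between two decisions therefore has an equation $\sum_\sigma q_\sigma F(\sigma)=0$, and the boundary determines $F$ up to scale. Now hold the parents of $C_i$ fixed, as part of an intervention $\mathrm{do}(\mathbf s)$, and replace $C_i$ by the indicator that it equals $c$. This turns $C_i$ into a coin with bias $P(c\mid\mathrm{pa}_i)$, so
$$P(c\mid \mathrm{pa}_i)=\frac{F\big(\mathrm{do}(\mathbf s),\,C_i\mapsto \mathbb 1\{C_i=c\}\big)-F\big(\mathrm{do}(\mathbf s,C_i=0)\big)}{F\big(\mathrm{do}(\mathbf s,C_i=1)\big)-F\big(\mathrm{do}(\mathbf s,C_i=0)\big)}.\tag{1}$$
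We need not know the parents in advance. If we fix as many variables as possible while keeping the denominator nonzero, the parents will be among them.

### 3.1 Allowing for regret

**Theorem 2.** *For almost all CIDs satisfying Assumptions 1 and 2 there is a constant $\Gamma$ with the following property. For every $\delta\ge0$, from $U$, $\delta$ and any $\delta$-oracle one can construct a causal Bayesian network $(G',P')$ with $G'\subseteq G$ and*
$$|P'(c_i\mid \mathrm{pa}'_i)-P(c_i\mid \mathrm{pa}_i)|\le\Gamma\delta$$
*for every $C_i\in\mathrm{Anc}_U$ and every joint state $\mathbf c$. Here $\mathrm{pa}'_i$ and $\mathrm{pa}_i$ are the values in $\mathbf c$ of the parents in $G'$ and $G$. For all sufficiently small $\delta$, these variables have the same parents in both graphs.* Proof in Appendix D.

This is Theorem 2 of RE, together with the subgraph guarantee that accompanies it. Their statement refers to all variables, but like their proof it must be read as concerning ancestors of $U$, since no other table affects any expected utility.

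### 3.2 Interpretation

Equation (1) treats the agent as an uncalibrated measuring instrument. Setting $C_i$ to $0$ and to $1$ gives two reference marks, and the unknown probability is the position of a third reading between them. The mechanisms downstream of $C_i$ and the utility function determine where the marks lie, but they cancel in the ratio.

## 4 Discussion

**What is simpler.** The table compares the two proofs of Theorem 1.

| Step | RE, Appendix C | Here |
|---|---|---|
| Ties | A lemma on generic uniqueness of optimal policies | Take the closure of a set |
| Measurement | A critical mixture and a pair of decisions for each intervention | One normal vector per observation, for all interventions |
| Tables | Induction along paths, with coefficients computed from earlier tables | Equation (1) |
| Variables acting only through $D$ | A second induction, with further masks | No separate case |
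| Utility values | Required | Not required |

Since no table is computed from another, the proof of Theorem 2 also has no errors to propagate along paths.

**What is retained.** Four ideas come from RE: mixing interventions to make the agent indifferent, collapsing a variable to two states, fixing the variables off a directed path, and proving genericity with polynomials. They take the last from Meek (1995). None of their lemmas is assumed here.

**Limitations.** Theorem 1 is an identifiability statement. Like RE's exact reconstruction, ours uses infinitely many oracle values. The constant in Theorem 2 depends on the CID, and that theorem still uses the values of $U$. We do not treat mediated tasks.

## 5 Related work

The closest work is RE. Theirs is the simplest earlier proof of Theorem 1 known to us, and the only one with which we have made a detailed comparison. Levine (2026) surveys the result, and Friedl et al. (2026) point out its reliance on a given utility function. Ceriscioli and Mohan (2025) extend it to mediated tasks, using an algorithm that queries optimal policy oracles. Richens et al. (2025) and Nayebi (2026) recover transition probabilities by varying the agent's goal, whereas here the goal is fixed.

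Our tools have familiar precedents. The polyhedral geometry of best responses is standard in work on learning games (Goldberg and Marmolejo-Cossío, 2018; Alanqary et al., 2026). Equation (1) has the form of the ratio estimator of Wald (1940). Lemma 3 measures an unknown quantity against known lotteries, in the tradition of Anscombe and Aumann (1963). Its use of regret to bound the probability of a wrong answer also appears in Nayebi (2026).

## 6 Conclusion

An agent that is optimal under all mixtures of local interventions reveals a common scale for those interventions in its decision boundaries. On that scale, the theorem of Richens and Everitt reduces to a test for directed paths and a single ratio.

## References

- A. Alanqary, Z. Baba, M. Wu and A. M. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.
- F. J. Anscombe and R. J. Aumann. A definition of subjective probability. *Annals of Mathematical Statistics* 34, 1963.
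- M. Ceriscioli and K. Mohan. Agents robust to distribution shifts learn causal world models even under mediation. *NeurIPS*, 2025.
- K. Friedl, F. R. Ward, P. Rapoport, T. Everitt and J. Richens. The impossibility of eliciting latent knowledge. arXiv:2606.12268, 2026.
- P. W. Goldberg and F. J. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170, 2018.
- L. Levine. Math for AI safety: an invitation for mathematicians. arXiv:2609.15289, 2026.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- A. Nayebi. What capable agents must know: selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.
- M. Okamoto. Distinctness of the eigenvalues of a quadratic form in a multivariate sample. *Annals of Statistics* 1, 1973.
- J. Richens, D. Abel, A. Bellot and T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.
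- J. Richens and T. Everitt. Robust agents learn causal world models. *ICLR*, 2024. arXiv:2402.10877.
- A. Wald. The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics* 11, 1940.

## A Preliminaries

### A.1 Setup

Put
$$\mathbf X=\mathrm{Pa}_U\setminus\{D\},\qquad \mathbf O=\mathrm{Pa}_D\setminus\mathbf X,\qquad \mathbf W=\mathbf X\cup\mathbf O.$$
Every query masks the inputs in $\mathbf X$, so the agent sees exactly $\mathbf O$. An empty set of variables has a single value.

By Assumption 1 and acyclicity, no variable in $\mathbf W$ descends from $D$. The distribution of $\mathbf W$ therefore does not depend on the policy. Consequently:

**(∗)** No decision maximises $U(\cdot,\mathbf x)$ for every $\mathbf x$.

Otherwise, always taking that decision would be optimal under every distribution, contrary to Assumption 2. In particular $D\in\mathrm{Pa}_U$. So a chance variable is an ancestor of $U$ exactly when it has a directed path to $\mathbf W$, where we allow paths of length zero. Such paths contain only chance variables.

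Define the *score* of decision $d$ at observation $\mathbf o$ by
$$A_{d,\mathbf o}(\sigma)=\mathbb E_\sigma\big[\mathbb 1\{\mathbf O=\mathbf o\}\,U(d,\mathbf X)\big].$$
Scores are linear in the mixture weights. The regret of $\pi$ under $\sigma$ is the following sum of nonnegative terms:
$$\sum_{\mathbf o,d}\pi(d\mid\mathbf o)\Big(\max_a A_{a,\mathbf o}(\sigma)-A_{d,\mathbf o}(\sigma)\Big).\tag{2}$$

### A.2 Generic parameters

The parameters of a CID are the values of $U$ and all but one entry in each row of each table. The zero set of a nonzero real polynomial is Lebesgue null (Okamoto, 1973). We may therefore assume two conditions, each of which fails only on finitely many hyperplanes.

**(G1)** For $d\ne d'$, the function $\mathbf x\mapsto U(d,\mathbf x)-U(d',\mathbf x)$ is injective and nowhere zero.

**(G2)** Each table depends on each of its parents.

### A.3 Readouts

**Definition 3 (Readout).** A *readout* is a vector-valued function $F=(F_{\mathbf o})_{\mathbf o}$ on local interventions, of the form
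$$F_{\mathbf o}(\sigma)=\lambda_{\mathbf o}\big(A_{d_{\mathbf o},\mathbf o}(\sigma)-A_{d'_{\mathbf o},\mathbf o}(\sigma)\big),\qquad \lambda_{\mathbf o}\neq0,\quad d_{\mathbf o}\ne d'_{\mathbf o}.$$

Thus $F(\sigma)=\mathbb E_\sigma[\phi(\mathbf W)]$, where $\phi(\mathbf x,\mathbf o)$ has the entry $\lambda_{\mathbf o}(U(d_{\mathbf o},\mathbf x)-U(d'_{\mathbf o},\mathbf x))$ in coordinate $\mathbf o$ and zeros elsewhere. By (G1), $\phi$ is injective: the position of the nonzero entry gives $\mathbf o$, and its value gives $\mathbf x$.

## B A worked example

Take binary variables with $Z\to X\to U\leftarrow D$ and $U=\mathbb 1\{D=X\}$, and let the agent observe nothing. Suppose that $P(Z=1)=0.3$ and that $P(X=1\mid Z=z)$ is $0.2$ for $z=0$ and $0.9$ for $z=1$.

The decision boundary has normal vector $F(\sigma)=\lambda(2P(X=1;\sigma)-1)$ for some $\lambda\neq0$. Some of its entries are:

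| $\sigma$ | $\mathrm{do}(z,X=0)$ | $\mathrm{do}(z,X=1)$ | $\mathrm{do}(Z=0)$ | $\mathrm{do}(Z=1)$ | identity |
|---|---|---|---|---|---|
| $F(\sigma)/\lambda$ | $-1$ | $1$ | $-0.6$ | $0.8$ | $-0.18$ |

Changing $X$ still moves $F$ when $Z$ is fixed, so we apply (1) to $X$ with $Z$ fixed. This gives $(-0.6+1)/2=0.2$ and $(0.8+1)/2=0.9$. The two values differ, so $Z\to X$.

Changing $Z$ does not move $F$ when $X$ is fixed, so we apply (1) to $Z$ with nothing fixed. This gives $(-0.18+0.6)/(0.8+0.6)=0.3$.

## C Proof of Theorem 1

We first obtain a readout from the oracle. Recall that a full-dimensional polyhedron is cut out by the inequalities supporting its facets, and that these occur, up to scale, in any finite system defining it.

**Lemma 1.** *Under (G1), any optimal oracle determines a readout.*

*Proof.* Fix $\mathbf o$. Let $L$ be the finite set of local interventions. Regard each nonzero $q\in\mathbb R^L_{\ge0}$ as the mixture with weights proportional to $q$, and put
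$$A_d(q)=\sum_{\sigma\in L}q_\sigma A_{d,\mathbf o}(\sigma),\qquad R_d=\{q\ge0: A_d(q)\ge A_a(q)\text{ for all }a\}.$$
The coefficient of $A_d$ at $\sigma=\mathrm{do}(\mathbf x,\mathbf o)$ is $U(d,\mathbf x)$. So the linear forms $A_d$ are distinct by (G1), and no $R_d$ is the whole orthant by (∗).

The oracle gives us the sets $B_d=\{q:\pi_q(d\mid\mathbf o)=1\}$. By (2), $B_d\subseteq R_d$, and the two sets agree off the hyperplanes $A_d=A_a$ with $a\neq d$. The $R_d$ cover the orthant, so some $B_d$ has nonempty interior. Choose such a $d$. Then $R_d$ is convex and full-dimensional, so it is the closure of $B_d$ and is known.

Since $R_d$ is not the whole orthant, it has a facet lying in no coordinate hyperplane. Any such facet spans a hyperplane $A_d=A_{d'}$ with $d'\ne d$. Take a nonzero normal vector of that hyperplane as $(F_{\mathbf o}(\sigma))_{\sigma\in L}$. ∎

Next we show that readouts detect directed paths. Fix $C_i$. For a set $\mathbf S\subseteq\mathbf C\setminus\{C_i\}$ with value $\mathbf s$, define
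$$\sigma^b_{\mathbf s}=\mathrm{do}(\mathbf s,C_i=b),\qquad e(\mathbf s)=F(\sigma^1_{\mathbf s})-F(\sigma^0_{\mathbf s}).$$
Say that $\mathbf S$ *leaves a path* if some directed path from $C_i$ to $\mathbf W$ has no vertex in $\mathbf S$.

**Lemma 2.** *For almost all parameters, the following holds for every readout and all $i,\mathbf S,\mathbf s$: we have $e(\mathbf s)\ne0$ if and only if $\mathbf S$ leaves a path.*

*Proof.* If $\mathbf S$ leaves no path, then $C_i$ has no path to $\mathbf W$ once the edges into $\mathbf S$ are deleted. So $\mathbf W$ has the same distribution under $\sigma^0_{\mathbf s}$ and $\sigma^1_{\mathbf s}$, and $e(\mathbf s)=0$.

Suppose that $\mathbf S$ leaves a path. The factors $\lambda_{\mathbf o}$ do not affect whether $e(\mathbf s)$ vanishes, so set them to $1$. There are finitely many choices of $i,\mathbf S,\mathbf s$ and the pairs $(d_{\mathbf o},d'_{\mathbf o})$. For each choice, $e(\mathbf s)$ is a vector of polynomials in the parameters. It suffices to find one parameter value at which it is nonzero.

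Take any $U$ satisfying (G1). Let each variable after $C_i$ on the path be the indicator that its predecessor equals $1$, and let all other chance variables be constantly $0$. Under $\sigma^b_{\mathbf s}$, the set $\mathbf W$ takes a single value $\mathbf w^b$, in which the endpoint of the path equals $b$. Since $\phi$ is injective, $e(\mathbf s)=\phi(\mathbf w^1)-\phi(\mathbf w^0)\ne0$. ∎

**Proof of Theorem 1.** Fix $C_i$. By Lemmas 1 and 2, the oracle tells us which sets leave a path. In particular it tells us whether $C_i\in\mathrm{Anc}_U$, since this holds exactly when $\emptyset$ leaves a path.

If so, choose a maximal set $\mathbf S$ that leaves a path. By maximality, $\mathbf S$ contains every chance variable off that path. The parents of $C_i$ are chance variables by Assumption 1, and they lie off the path by acyclicity. Hence $\mathrm{Pa}_i\subseteq\mathbf S$.

Fix a value $\mathbf s$ and a state $c$ of $C_i$. Write $p=p(c\mid\mathbf s)$ for $P(c\mid\mathrm{pa}_i)$, with the parent values taken from $\mathbf s$. Let $\sigma_{\mathbf s,c}$ be the local intervention that sets $\mathbf S=\mathbf s$ and maps $C_i$ to $\mathbb 1\{C_i=c\}$. Under it, the factor of $C_i$ is $p\,\mathbb 1\{c_i=1\}+(1-p)\,\mathbb 1\{c_i=0\}$. Every other factor is the same as under $\sigma^0_{\mathbf s}$ and $\sigma^1_{\mathbf s}$. Therefore
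$$F(\sigma_{\mathbf s,c})=p\,F(\sigma^1_{\mathbf s})+(1-p)\,F(\sigma^0_{\mathbf s})=F(\sigma^0_{\mathbf s})+p\,e(\mathbf s).\tag{3}$$
By Lemma 2, $e(\mathbf s)\ne0$, so (3) determines $p$.

By (G2), the parents of $C_i$ are exactly the variables in $\mathbf S$ on which $p(\cdot\mid\mathbf s)$ depends. We have thus found the parents and table of every chance ancestor of $U$. The product of these tables is their joint distribution, and the edges into $D$ and $U$ were given. ∎

## D Proof of Theorem 2

We replace Lemma 1 by a quantitative version and then reuse (3). Throughout, $\|\cdot\|$ is the maximum norm.

**Lemma 3.** *For almost all $U$ satisfying (∗), one can choose a constant $K$ and decisions $d\neq d'$ from $U$ alone so that the following holds. For the readout $F_{\mathbf o}=A_{d,\mathbf o}-A_{d',\mathbf o}$, any $\delta$-oracle determines an estimate $\hat F$ with $\|\hat F(\sigma)-F(\sigma)\|\le K\delta$ for every local intervention $\sigma$.*

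*Proof.* By (G1) and (∗), some two values $\mathbf x^0,\mathbf x^1$ have different, unique best decisions. The upper envelope of the lines
$$\ell_a(t)=(1-t)\,U(a,\mathbf x^0)+t\,U(a,\mathbf x^1)$$
therefore has a corner in $(0,1)$. If three of the lines are concurrent, the determinant with the corresponding rows $(1,U(a,\mathbf x^0),U(a,\mathbf x^1))$ vanishes. These determinants form a finite family of nonzero polynomials. So for almost all $U$, exactly two lines $\ell_d,\ell_{d'}$ meet at the corner.

For $\epsilon>0$ and $r\in[-1,1]$, define $t_r$ by $\ell_d(t_r)-\ell_{d'}(t_r)=-\epsilon r$. As $\epsilon\to0$, the points $t_r$ approach the corner uniformly. Fix $\epsilon\le1$ so small that, for all $r$, we have $t_r\in[0,1]$ and $\ell_d(t_r)-\ell_a(t_r)\ge3\epsilon$ for every $a\notin\{d,d'\}$.

Given $\sigma$ and $\mathbf o$, query the mixtures
$$\tau_r=\frac{\epsilon\,\sigma+(1-t_r)\,\mathrm{do}(\mathbf x^0,\mathbf o)+t_r\,\mathrm{do}(\mathbf x^1,\mathbf o)}{1+\epsilon}.$$
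Their scores satisfy $(1+\epsilon)A_{a,\mathbf o}(\tau_r)=\epsilon A_{a,\mathbf o}(\sigma)+\ell_a(t_r)$. Put $v=F_{\mathbf o}(\sigma)\in[-1,1]$. The score of $d$ exceeds that of $d'$ by the signed amount $\epsilon(v-r)/(1+\epsilon)$. It exceeds every other score by at least $2\epsilon/(1+\epsilon)$. Since $|v-r|\le2$ and $1+\epsilon\le2$, formula (2) gives
$$\delta\ \ge\ \frac{\epsilon\,|v-r|}{2}\times\begin{cases}1-\pi_{\tau_r}(d\mid\mathbf o)&\text{if }r<v,\\ \pi_{\tau_r}(d\mid\mathbf o)&\text{if }r>v.\end{cases}$$

Set $K=4/\epsilon$. Then $\pi_{\tau_r}(d\mid\mathbf o)$ is above $1/2$ when $r<v-K\delta$ and below $1/2$ when $r>v+K\delta$. Hence
$$\hat F_{\mathbf o}(\sigma)=\sup\Big(\{-1\}\cup\big\{r\in[-1,1]:\pi_{\tau_r}(d\mid\mathbf o)>\tfrac12\big\}\Big)$$
is within $K\delta$ of $v$. ∎

**Proof of Theorem 2.** Take $F$ and $\hat F$ from Lemma 3 and put $\eta=K\delta$. Define $\hat e$ from $\hat F$, so that $\|\hat e(\mathbf s)-e(\mathbf s)\|\le2\eta$. Let $\kappa>0$ be the least nonzero value of $\|e(\mathbf s)\|$ over all $i,\mathbf S,\mathbf s$. This constant is used only in the analysis. Fix $C_i$.

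**Choosing the variables to fix.** Let $m(\mathbf S)=\max_{\mathbf s}\|e(\mathbf s)\|$, and define $\hat m$ likewise, so that $|\hat m-m|\le 2\eta$. Say that $\mathbf S\subseteq\mathbf C\setminus\{C_i\}$ *passes* if
$$\hat m(\mathbf S)>4\eta\,(n-|\mathbf S|).$$
A passing set has $m(\mathbf S)>0$. By Lemma 2 it leaves a path, so $C_i\in\mathrm{Anc}_U$ and $\|e(\mathbf s)\|\ge\kappa$ for all $\mathbf s$.

If some set passes, choose a maximal one, $\mathbf S$, and put $\mathbf Z=\mathrm{Anc}_i\setminus\mathbf S$. The factors of the variables in $\mathbf Z$ involve only $\mathbf z$ and $\mathbf s$. Separating them from the product gives
$$e(\mathbf s)=\sum_{\mathbf z}P(\mathbf z;\mathrm{do}(\mathbf s))\,e(\mathbf s,\mathbf z).$$
Thus $m(\mathbf S\cup\mathbf Z)\ge m(\mathbf S)$, and so $\hat m(\mathbf S\cup\mathbf Z)\ge\hat m(\mathbf S)-4\eta$. If $\mathbf Z$ were nonempty, $\mathbf S\cup\mathbf Z$ would pass, contrary to maximality. Hence $\mathrm{Pa}_i\subseteq\mathbf S$, and (3) holds.

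**Estimating the table.** If no set passes, or if some $\hat e(\mathbf s)$ vanishes for the chosen $\mathbf S$, give $C_i$ no parents and a uniform table. Otherwise put $\rho=2\eta/\min_{\mathbf s}\|\hat e(\mathbf s)\|$. For each $\mathbf s$, choose a coordinate $\mathbf o$ maximising $|\hat e_{\mathbf o}(\mathbf s)|$ and set
$$\hat p(c\mid\mathbf s)=\frac{\hat F_{\mathbf o}(\sigma_{\mathbf s,c})-\hat F_{\mathbf o}(\sigma^0_{\mathbf s})}{\hat e_{\mathbf o}(\mathbf s)}.$$
With $E=\hat F_{\mathbf o}-F_{\mathbf o}$, equation (3) gives
$$(\hat p-p)\,\hat e_{\mathbf o}(\mathbf s)=E(\sigma_{\mathbf s,c})-p\,E(\sigma^1_{\mathbf s})-(1-p)\,E(\sigma^0_{\mathbf s}).$$
The right side has absolute value at most $2\eta$, so $|\hat p-p|\le\rho$.

**Building the network.** Put $C_j\to C_i$ in $G'$ if $C_j\in\mathbf S$ and changing its value alone can change some $\hat p(c\mid\mathbf s)$ by more than $2\rho$. Such a change also changes $p$, so $G'\subseteq G$.

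Given a value $\mathrm{pa}'_i$ of these parents, extend it by zeros to a value $\mathbf s^0$ of $\mathbf S$. Let $P'(\cdot\mid\mathrm{pa}'_i)$ be a probability vector nearest to $\hat p(\cdot\mid\mathbf s^0)$. Any other extension $\mathbf s$ is reached from $\mathbf s^0$ by at most $n-1$ single-variable changes, each moving $\hat p$ by at most $2\rho$. Hence $\|\hat p(\cdot\mid\mathbf s^0)-p(\cdot\mid\mathbf s)\|\le2n\rho$. Passing to a nearest probability vector at most doubles this distance, so
$$|P'(c_i\mid\mathrm{pa}'_i)-P(c_i\mid\mathrm{pa}_i)|\le4n\rho.$$

**The error bound.** Let $C_i\in\mathrm{Anc}_U$, and suppose first that $16n\eta<\kappa$. Then $\emptyset$ passes, because $\hat m(\emptyset)\ge\kappa-2\eta>4n\eta$. For the chosen $\mathbf S$, every $\|\hat e(\mathbf s)\|$ is at least $\kappa-2\eta\ge\kappa/2$. So $\rho\le4\eta/\kappa$, and the error is at most $16n\eta/\kappa$. If instead $16n\eta\ge\kappa$, this bound is at least $1$ and holds trivially. We may therefore take
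$$\Gamma=16nK/\kappa.$$

Finally, $G'$ contains every edge into $C_i$ whose parent can change a table entry by more than $4\rho$. Since $\rho\to0$ as $\delta\to0$, condition (G2) shows that every edge into $C_i$ is found once $\delta$ is small enough. ∎
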